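# Untruncated iterated least squares and the trade-off between cost and changes of level

Claude

*Autonomous unpublished manuscript*

(adaptive design/certainty equivalence/nonlinear regression/repeated significance tests/dosage estimation)

**ABSTRACT** Let $y=M(x)+\epsilon$, where the errors are independent and identically distributed with mean 0 and variance $0<\sigma^2<\infty$, $M$ has slope $\beta$ at its root $\theta$, and $M(x)/(x-\theta)$ lies between two unknown positive constants. We study the design that holds the level $x$ fixed until the least squares line is $a$ standard errors away from 0 there, and then moves to the root of that line. For $a=0$ this is iterated least squares with no modification. We prove that it is asymptotically efficient and that its cost $\sum_1^n(x_i-\theta)^2$ is almost surely asymptotic to $(\sigma^2/\beta^2)\log n$. If $a$ tends slowly to 0, these properties persist while the number of changes of level exceeds the order $\log n$ by an arbitrarily slowly growing factor. For fixed $a>0$ the cost and the number of changes are both asymptotic to explicit multiples of $\log n$. In the linear model with normal errors no design has a better pair of constants, apart from a null set of $\theta$, even if $\beta$ is known.

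Consider the regression model

$$y_i=M(x_i)+\epsilon_i\qquad(i=1,2,\dots),\tag*{[1]}$$

in which the $\epsilon_i$ are independent and identically distributed with mean 0 and variance $0<\sigma^2<\infty$, and each level $x_i$ may depend on the earlier data. Think of $x_i$ as the dose given to the $i$th patient and of $y_i$ as the departure of the response from its target. The correct dose is the unknown root $\theta$ of $M$. We judge a design by its estimate of $\theta$ and by

$$C_n=\sum_1^n(x_i-\theta)^2,\qquad K_n=\#\{i<n:\ x_{i+1}\ne x_i\},\tag*{[2]}$$

its *cost* and its *number of changes*. The second matters whenever a new dose must be prepared or an apparatus reset. We assume that $M$ is a Borel function with

$$M(\theta)=0,\qquad M'(\theta)=\beta>0,\tag*{[3]}$$

$$0<b\le M(x)/(x-\theta)\le B<\infty\qquad(x\neq\theta).\tag*{[4]}$$

These are equivalent to the conditions on $M$ in Theorem 2 of Lai and Robbins (1). The design of that theorem satisfies

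$$\sqrt n\,(x_n-\theta)\to N(0,\sigma^2/\beta^2)\ \text{ in distribution},\tag*{[5]}$$

$$\limsup\sqrt{n/(2\log\log n)}\;(x_n-\theta)=\sigma/\beta\quad\text{a.s.},\tag*{[6]}$$

$$C_n/\log n\to\sigma^2/\beta^2\quad\text{a.s.}\tag*{[7]}$$

It takes $x_{n+1}=\bar x_n-\bar y_n/b_n$, where bars denote arithmetic means and $b_n$ is the least squares slope with two modifications. The slope is truncated to a known interval containing $\beta$, and it is frozen whenever $\sum_1^n(x_i-\bar x_n)^2$ falls below a multiple of $\log n$. The level is recomputed after every observation. We shall remove both modifications, and determine how often the level really has to change.

Later work (2–4) developed the related stochastic approximation schemes, in which prior bounds can be replaced by truncation sequences. The use of the raw least squares line goes back to Anderson and Taylor (5). Lai and Robbins (6) showed that it can fail, even for linear $M$, when the levels are confined to a known interval. Liu (7) recently proved stability, consistency and a logarithm law for the unmodified least squares regulator of a linear autoregressive plant, assuming noise moments of order above 2. That result does not cover a straight line fitted to a nonlinear $M$. As for changes of level, the bisection method of Yu, Banerjee and Ritov (8) holds each level until a sequential test stops, and orders of regret under a budget of price changes are known in dynamic pricing (9). We know of no earlier determination of the exact trade-off between $C_n$ and $K_n$.

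The case $M(x)=\beta(x-\theta)$ with $\beta$ known suggests what to do. There the estimate $\bar x_n-\bar y_n/\beta$ has error $-\bar\epsilon_n/\beta$ whatever the levels. A change of level therefore serves only to lower the cost, and can wait until the present level looks wrong on the scale of that error. For the general case put $J_n=\sum_1^n(x_i-\bar x_n)^2$, $\hat\beta_n=\sum_1^n(x_i-\bar x_n)y_i/J_n$, and

$$L_n(x)=\bar y_n+\hat\beta_n(x-\bar x_n),\qquad \hat\theta_n=\bar x_n-\bar y_n/\hat\beta_n,\qquad s_n^2=\frac1n\sum_1^n(y_i-\bar y_n)^2.\tag*{[8]}$$

Let $x_1\ne x_2$ be any two numbers and let $a_n\ge0$ be a nonincreasing sequence of constants. For $n\ge2$ set

$$x_{n+1}=\begin{cases}x_n&\text{if }\sqrt n\,|L_n(x_n)|<a_ns_n,\\ \hat\theta_n&\text{otherwise.}\end{cases}\tag*{[9]}$$

If $\hat\beta_n=0$, which has probability 0 when the error law is continuous, we define $\hat\theta_n=\bar x_n+J_n^{1/2}$. The design uses none of $b,B,\beta,\sigma$. With $a_n\equiv0$ it is ordinary iterated least squares.

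**THEOREM 1.** *Assume 3 and 4, and use design 9 with $a_n\to0$. Then 5, 6 and 7 hold, and $\hat\beta_n\to\beta$ and $s_n\to\sigma$ a.s. If also*

$$M(x)=\beta(x-\theta)+O(|x-\theta|^{1+r})\quad\text{as }x\to\theta\tag*{[10]}$$

*for some $r>0$, then*

$$(\log n)^{1/2}(\hat\beta_n-\beta)\to N(0,\beta^2)\ \text{ in distribution}.\tag*{[11]}$$

*If every $a_n$ is positive, then, with or without 10,*

$$K_n=O(a_{2n}^{-2}\log n)\quad\text{a.s.}\tag*{[12]}$$

Thus all the conclusions of Theorem 2 of ref. 1 hold for the raw least squares slope. Moreover, for any prescribed $\omega_n\to\infty$, they can be had with $o(\omega_n\log n)$ changes of level.

To describe what happens with fewer changes, define

$$T(a)=2\int_0^a e^{-z^2/2}\int_0^z e^{w^2/2}\,dw\,dz=\int_0^1\frac{1-e^{-a^2v/2}}{v\sqrt{1-v}}\,dv.\tag*{[13]}$$

The two expressions vanish at 0 and have the same derivative. The second shows that $T$ is a strictly concave function of $a^2$, increasing from 0 to $\infty$, with $T(a)<a^2$ for $a>0$.

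**THEOREM 2.** *Assume 3 and 4, and use design 9 with $a_n\to a>0$. Then, with probability 1,*

$$\frac{K_n}{\log n}\to\frac1{T(a)},\qquad \frac{C_n}{\log n}\to\frac{\sigma^2}{\beta^2}\,\frac{a^2}{T(a)},\tag*{[14]}$$

*and $\hat\beta_n\to\beta$, $s_n\to\sigma$. Relations 5 and 6 hold with $\hat\theta_n$ in place of $x_n$. Under 10, relation 11 holds with variance $\beta^2T(a)/a^2$.*

For example, $1/T(1)=1.17\ldots$, so about $1.17\log n$ changes suffice for a cost 17% above that in 7. The next theorem shows that the curve 14 is the best possible.

**THEOREM 3.** *Let $M(x)=\beta(x-\theta)$ and let the errors be normal. Take any design, which may be randomized and may depend on $\beta$ and $\sigma$. For Lebesgue almost every $\theta$, with probability 1, the following holds for all $a>0$ and along all subsequences of $n$:*

$$\limsup\frac{K_n}{\log n}\le\frac1{T(a)}\quad\text{implies}\quad\liminf\frac{C_n}{\log n}\ge\frac{\sigma^2}{\beta^2}\,\frac{a^2}{T(a)}.\tag*{[15]}$$

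*In particular, for such $\theta$, relation 7 forces $K_n/\log n\to\infty$ a.s.*

A null set must be excluded, since a constant design has cost 0 at one value of $\theta$.

With $\kappa=1/T(a)$ large, the factor $a^2/T(a)$ is $1+1/(6\kappa)+O(\kappa^{-2})$. If instead the level is reset to $\bar x_n-\bar y_n/\beta$ at the preassigned times $e^{j/\kappa}$, the corresponding factor in the expected cost for the linear model is $\kappa(e^{1/\kappa}-1)=1+1/(2\kappa)+O(\kappa^{-2})$. The same gain of 3 from event-triggered sampling was found by Åström and Bernhardsson (10) in the control of Brownian motion.

We turn to the proofs. For Theorems 1 and 2 take $\theta=0$, write $M_i=M(x_i)$ and $\ell_n=\log\log(n+15)$, and let $\mathcal F_n$ be generated by $\epsilon_1,\dots,\epsilon_n$. Unless otherwise stated, relations hold with probability 1, and implied constants may depend on the sample path. Besides the classical limit theorems we use three facts.

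(*i*) A martingale whose conditional variances sum to $V_n$ converges on $\{V_\infty<\infty\}$, and is in any case $O((1+V_n)^{1/2}\log(2+V_n))$ (11). Also, if $v_i\ge0$ is $\mathcal F_{i-1}$-measurable and $W_n=1+\sum_1^nv_i$, then $\sum_1^nv_i\epsilon_i^2=O(W_n^2)$, because $\sum v_i\epsilon_i^2/W_i^2$ has finite mean.

(*ii*) With $Z$ standard normal,

$$\frac1{\log n}\sum_1^n\frac1i\,f(\sqrt i\,\bar\epsilon_i/\sigma)\to Ef(Z)\tag*{[16]}$$

for bounded Lipschitz $f$ (12) and for $f(z)=z^2$ (2).

(*iii*) Hardy's inequality: $\sum_1^N\bar v_n^2\le4\sum_1^Nv_n^2$ for any real numbers $v_n$.

Put

$$u_n=x_{n+1}-\bar x_n,\quad e_n=L_n(x_{n+1}),\quad w_n=\frac n{n+1},\quad h_n=\frac1n+\frac{u_n^2}{J_n},\quad E_n=\sum_1^nL_n(x_i)^2.$$

The usual updating formulas of least squares are

$$J_{n+1}=J_n+w_nu_n^2,\qquad \hat\beta_{n+1}=\hat\beta_n+w_nu_n(y_{n+1}-e_n)/J_{n+1},\tag*{[17]}$$

$$E_{n+1}=E_n+y_{n+1}^2-(y_{n+1}-e_n)^2/(1+h_n).\tag*{[18]}$$

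Note that $C_n\ge J_n\ge J_2>0$. Call step $n$ *exceptional* if $\hat\beta_n=0$ and the second line of 9 applies. Then $u_n^2=J_n$ and $e_n=\bar y_n$. At all other steps $|e_n|\le a_ns_n/\sqrt n$, so that by 4

$$e_n^2=O(1/n+C_n/n^2).\tag*{[19]}$$

The first lemma takes the place of truncation. It rests on the observation that a fitted slope which is too small is pushed upward by the next observation.

**LEMMA 1.** *Only finitely many steps are exceptional, and $h_n\to0$. On $\{C_n\to\infty\}$ we have $\liminf|\hat\beta_n|>0$.*

*Proof.* By 17,

$$\hat\beta_{n+1}-\hat\beta_n=d_n+w_nu_n\epsilon_{n+1}/J_{n+1},\qquad d_n=w_nu_n(M_{n+1}-e_n)/J_{n+1}.$$

The terms in $\epsilon_{n+1}$ form a convergent series, since their conditional variances sum to at most $\sigma^2/J_2$. By Jensen's inequality, $(\bar x_n-\bar x_m)^2\le J_n/m$ for $m\le n$.

Suppose that $J_n$ is bounded. Then $u_n\to0$, the levels are bounded, finitely many steps are exceptional, and $e_n\to0$. Hence $h_n\to0$ and $d_n\to0$. This settles the case of bounded $C_n$.

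Suppose that $J_n\to\infty$. Then $\bar x_n^2=o(J_n)$, so $C_n/n=J_n/n+\bar x_n^2=o(J_n)$, and hence $\bar y_n^2$ and $e_n^2$ are $o(J_n)$. Since $\hat\beta_nu_n=e_n-\bar y_n$, it follows that $h_n\to0$ and $d_n\to0$ along any sequence on which $|\hat\beta_n|$ is bounded away from 0.

Now let $C_n\to\infty$, and put $q_n=n\bar x_nx_{n+1}/C_n$. The normal equations give

$$\sum_1^nx_iy_i=\sum_1^nx_iL_n(x_i)=n\bar x_ne_n+\hat\beta_nC_n(1-q_n).$$

The left side is at least $(b-o(1))C_n$, by 4 and (*i*). At nonexceptional steps $n\bar x_ne_n=o(C_n)$ by 19. So at all late nonexceptional steps $\hat\beta_n(1-q_n)\ge3b/4$. At such a step, $\hat\beta_n\le b/4$ implies $|q_n|>1$, and $|\hat\beta_n|\le b/4$ implies $|q_n|\ge2$. Also

$$|x_{n+1}|\ge|q_n|(C_n/n)^{1/2}\ge|q_n|\,|\bar x_n|.$$

Therefore, when $\hat\beta_n\le b/4$, the number $u_n$ has the sign of $x_{n+1}$, $|u_n|\le2|x_{n+1}|$, and $e_n=o(|x_{n+1}|)$ by 19. Hence $u_n(M_{n+1}-e_n)\ge bu_n^2/4$. When $|\hat\beta_n|\le b/4$ we have in addition $u_n^2\ge C_n/n\ge J_2/n$.

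If there are infinitely many exceptional steps, then $J_n\to\infty$, and at those steps $\bar x_n$ and $e_n$ are $o(u_n)$. The inequality $u_n(M_{n+1}-e_n)\ge bu_n^2/4$ then holds at the late ones too. Thus for all large $n$,

$$\hat\beta_n\le b/4\quad\text{implies}\quad d_n\ge(b/4)(1-J_n/J_{n+1})\ge0.\tag*{[20]}$$

Suppose that $\hat\beta_m>b/4$ infinitely often. For large $n$ with $\hat\beta_n\le b/4$, take the last such $m<n$. By 20, $\hat\beta_n\ge\hat\beta_m+d_m-o(1)\ge b/4-o(1)$. So $\liminf\hat\beta_n\ge b/4$.

Otherwise $\hat\beta_n\le b/4$ for all large $n$. Then 20 shows that $\sum d_n$ converges, that $\hat\beta_n$ converges, and that $J_n$ is bounded. The limit of $\hat\beta_n$ cannot be 0, for then $u_n^2\ge J_2/n$ eventually and $J_n\to\infty$.

In both cases $\liminf|\hat\beta_n|>0$, and the remaining assertions follow. ∎

The plan of the next lemma, an upper bound from identity 18 followed by a logarithmic lower bound on the information, is that of Liu (7). So is the comparison of times $\sqrt N$ and $N$ at its end.

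**LEMMA 2.** *Both $C_n/\log n$ and $J_n/\log n$ are eventually bounded away from 0 and $\infty$.*

*Proof.* For the upper bound we may suppose that $C_n\to\infty$. Since $E_N$ is the squared length of the projection of $(y_i)$ on a space containing $(x_i)$,

$$E_N\ge\Big(\sum_1^Nx_iy_i\Big)^2\Big/C_N\ge b^2C_N/2$$

for large $N$. On the other hand, by 18,

$$E_{n+1}-E_n\le2h_nM_{n+1}^2+2h_n\epsilon_{n+1}^2+2|e_nM_{n+1}|+2e_n\epsilon_{n+1}/(1+h_n).$$

Sum over $n<N$. The first terms contribute $o(C_N)$, because $h_n\to0$. For the same reason $\sum_{n<N}u_n^2/J_n=O(1+\log(J_N/J_2))$. By (*i*) and the strong law for $\epsilon_n^2$, the second terms therefore contribute $O(\log N)+o(C_N)$. By 19, $\sum_{n<N}e_n^2=O(\log N)+o(C_N)$. The Schwarz inequality and (*i*) then bound the last two sums by $(b^2/4)C_N+O(\log N)$. Hence $C_N=O(\log N)$.

It follows that $s_n\to\sigma$, and that $\sqrt n|e_n|\le\gamma$ for large $n$, where $\gamma=1+\sigma a_2$. By (*i*) and the law of the iterated logarithm,

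$$\sum_1^n(x_i-\bar x_n)\epsilon_i=\sum_1^nx_i\epsilon_i-n\bar x_n\bar\epsilon_n=O(C_n^{1/2}\ell_n).\tag*{[21]}$$

Moreover $|\sum_1^n(x_i-\bar x_n)M_i|\le B(J_nC_n)^{1/2}$ and $(C_n/J_n)^{1/2}\le1+|\bar x_n|(n/J_2)^{1/2}$. Consequently

$$n^{-1/2}|\hat\beta_nu_n|=O\big((n^{-1/2}+|\bar x_n|)\,(|u_n|+\ell_n|u_n|J_n^{-1/2})\big).$$

By (*iii*), $\sum_{n<N}(1/n+\bar x_n^2)=O(\log N)$. Also $\sum_{n<N}u_n^2\le2C_N$ and $\sum_{n<N}u_n^2/J_n=O(\ell_N)$. Since $e_n-\bar\epsilon_n=\bar M_n+\hat\beta_nu_n$, the Schwarz inequality and (*iii*) give

$$\sum_{n<N}n^{-1/2}|e_n-\bar\epsilon_n|=O\big((C_N\log N)^{1/2}\big)+o(\log N).$$

Apart from finitely many terms, the left side is at least $\sum_{n<N}n^{-1}\min\{1,(\sqrt n|\bar\epsilon_n|-\gamma)^+\}$. By 16 this is asymptotic to a positive multiple of $\log N$. Hence $\liminf C_N/\log N>0$.

Finally, with $m=\lfloor\sqrt N\rfloor$, we have $C_m\le2J_N+2m\bar x_N^2=2J_N+o(1)$. This gives the lower bound on $J_N$. ∎

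**LEMMA 3.** *We have $x_n\to0$ and $\hat\beta_n\to\beta$. The sum $A_n=\sum_1^n|x_i|$ is $O(\sqrt{n\ell_n})$, and $A_n/\sqrt n$ is bounded in probability. Furthermore,*

$$\hat\theta_n=-\bar\epsilon_n/\beta+o(|\bar\epsilon_n|+A_n/n),\qquad x_{n+1}=\hat\theta_n+e_n/\hat\beta_n\quad(n\text{ large}),\tag*{[22]}$$

$$\sum_{n<N}(M_{n+1}-e_n+\bar\epsilon_n)^2=o(\log N).\tag*{[23]}$$

*Proof.* By Lemmas 1 and 2, $|\hat\beta_n|$ is eventually bounded away from 0, while $\bar x_n,\bar y_n,e_n\to0$. So $x_{n+1}=\bar x_n+(e_n-\bar y_n)/\hat\beta_n\to0$, and $r_i=M_i-\beta x_i$ is $o(|x_i|)$. Now

$$J_n(\hat\beta_n-\beta)=\sum_1^n(x_i-\bar x_n)(r_i+\epsilon_i),\tag*{[24]}$$

which is $o(\log n)$ by the Schwarz inequality and 21. Thus $\hat\beta_n\to\beta$.

Since $A_n\to\infty$, we have $\bar r_n=o(A_n/n)$. Substituting $\bar y_n=\beta\bar x_n+\bar r_n+\bar\epsilon_n$ in 8 gives 22. Hence for large $n$

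$$A_{n+1}\le\Big(1+\frac1{4n}\Big)A_n+O(|\bar\epsilon_n|+n^{-1/2}),$$

and therefore

$$A_n=O\Big(n^{1/4}\sum_1^ni^{-1/4}(|\bar\epsilon_i|+i^{-1/2})\Big).$$

The law of the iterated logarithm and the bound $E|\bar\epsilon_i|\le\sigma/\sqrt i$ yield the two statements on $A_n$. By 22, the quantity squared in 23 is $o(|\bar\epsilon_n|+A_n/n+n^{-1/2})$. So 23 follows from 16, (*iii*) and Lemma 2. ∎

We next look at the stretches during which the level is held. Suppose that every $a_n$ is positive, and let $n_1<n_2<\cdots$ be the times at which the second line of 9 applies. There are infinitely many, since $x_n\to0$ and $C_n\to\infty$. At each late one the level does change, so $K_n=\#\{k:n_k<n\}+O(1)$.

Fix $k$, write $m=n_k$ and $x=x_{m+1}$, and put $\mathcal G_k=\mathcal F_{n_k}$ and

$$D_k=\frac{\sqrt m\,M(x)}\sigma,\qquad X_k(t)=\frac1{\sigma\sqrt m}\sum_{1\le i\le mt}(M(x)+\epsilon_{m+i}),\qquad t_k=\frac{n_{k+1}}{n_k}-1.$$

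The $k$th stretch adds $\log(1+t_k)$ to $\log n$, and $D_k^2t_k$ to $\sum M_i^2/\sigma^2$. If step $m$ is not exceptional then $L_m(x)=0$, and for $m<n\le n_{k+1}$

$$L_n(x)=\frac{y_{m+1}+\dots+y_n}{ng_n},\qquad g_n=\frac{h_m^{-1}+n-m}n.$$

So $t_k$ is the first value of $t=n/m-1$ at which

$$|X_k(t)|\ge a_n(g_ns_n/\sigma)\sqrt{1+t}.\tag*{[25]}$$

This is a repeated significance test (13). Let $\phi(x)=M(x)/x$ with $\phi(0)=\beta$. If step $n=n_{k+1}$ is not exceptional either, the next level is $x'=x-L_n(x)/\hat\beta_n$, whence

$$D_{k+1}=\frac{\phi(x')}{\phi(x)}\,D_k\sqrt{1+t_k}-\frac{\phi(x')}{g_n\hat\beta_n}\,\frac{X_k(t_k)}{\sqrt{1+t_k}}.\tag*{[26]}$$

Let $\delta_k$ be the largest distance from 1 of the factors $g_ns_n/\sigma$ during the stretch and of the two coefficients involving $\phi$ in 26. Put $\delta_k=2$ if either end of the stretch is exceptional. By Lemmas 2 and 3, $mh_m=1+O(\ell_m/\log m)$, and so $\delta_k\to0$. Since $\delta_k$ is $\mathcal G_{k+1}$-measurable, Lévy's conditional Borel–Cantelli lemma gives

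$$P(\delta_k>\eta\mid\mathcal G_k)\to0\qquad\text{for every }\eta>0.\tag*{[27]}$$

**LEMMA 4.** *Put $\Gamma_k=\log(1+t_k)+D_k^2t_k$ and $\alpha_k=\min(1,a_{2n_k})$. Then $\sum_{k<N}\Gamma_k=O(\log n_N)$, and for all large $k$*

$$P\big(\Gamma_k\ge\alpha_k^2(1+|D_k|)/256\mid\mathcal G_k\big)\ge1/2.\tag*{[28]}$$

*Moreover $\sum_{k\le N}\log^2(1+t_k)=O(N)$.*

*Proof.* The first assertion follows from Lemma 2.

Let $t^*=\min\{\alpha_k^2/64,\ \alpha_k/(4|D_k|)\}$. On $[0,t^*]$ the drift of $X_k$ is at most $\alpha_k/4$ in absolute value. By Kolmogorov's inequality, its random part stays below $\alpha_k/4$ in absolute value with conditional probability at least $3/4$. If also $\delta_k\le1/2$, then 25 shows that $t_k>t^*$, and so

$$\Gamma_k\ge(\tfrac12+D_k^2)t^*\ge\alpha_k^2(1+|D_k|)/256.$$

With 27 this proves 28.

If $\delta_k\le1$ and $t_k>2^j$, then 25 gives $|X_k(2^i)-X_k(2^{i-1})|\le6a_22^{i/2}$ for $i=1,\dots,j$. Given $\mathcal G_k$, these increments are independent with variances $2^{i-1}$. By the central limit theorem there is a constant $p<1$ such that, for $k$ beyond a fixed index and whatever the drift, each inequality has conditional probability at most $p$. Hence $\log(1+t_k)1_{\{\delta_k\le1\}}$ has uniformly bounded conditional moments of every order. The last assertion follows from (*i*). ∎

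*Proof of Theorem 1.* Lemma 3 gives 5 and 6 for $\hat\theta_n$. Since $\sqrt n\,e_n\to0$, it gives them for $x_n$ as well. Also $\sum_{n<N}e_n^2=o(\log N)$, so 23 and 16 yield $\sum_1^NM_i^2\sim\sigma^2\log N$, which is equivalent to 7.

Under 10, the bound $x_n=O(\sqrt{\ell_n/n})$ makes $\sum|x_ir_i|$ finite. The terms of 24 containing $\bar x_n$ are $O(\ell_n)$, and $J_n=C_n-O(\ell_n)$. Thus

$$\hat\beta_n-\beta=\frac{\sum_1^nx_i\epsilon_i+O(\ell_n)}{C_n-O(\ell_n)}.\tag*{[29]}$$

The levels are bounded, so the conditional Lindeberg condition holds, and the martingale central limit theorem (11) gives 11.

Finally, by 28 and (*i*), for large $N$ at least $N/3$ of the indices $k<N$ have $\Gamma_k\ge\alpha_N^2/256$. Hence $N\alpha_N^2=O(\log n_N)$, which proves 12. ∎

*Proof of Theorem 2.* The assertions on $\hat\theta_n$, $\hat\beta_n$ and $s_n$ have already been proved, except for the limit law of $\hat\beta_n$, which will follow from 29 and 14. To prove 14 we show that $(D_k)$ behaves like a Markov chain.

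Let $W$ be standard Brownian motion. For a real number $d$, put $X(t)=d\cdot t+W(t)$ and

$$\tau=\inf\{t:|X(t)|=a\sqrt{1+t}\},\qquad\zeta=\frac{X(\tau)}{\sqrt{1+\tau}}=\pm a,\qquad D'=d\sqrt{1+\tau}-\zeta.$$

Let $Q_d$ be the law of $(\tau,D')$. The time $\tau$ is finite, and the path crosses the boundary immediately after it. So $(\tau,D')$ is a.s. continuous under locally uniform perturbations of the path and the boundary. In particular $Q_d$ is weakly continuous in $d$.

We first show that $N(0,1)$ is the only invariant law of the transition $d\mapsto D'$. Take $d=D$ standard normal and independent of $W$. Given the path of $X$ up to $\tau$, the variable $D$ is normal with mean $X(\tau)/(1+\tau)$ and variance $1/(1+\tau)$. Hence $D'$ is standard normal and independent of that path.

In the resulting stationary chain the pairs $(\tau_k,\zeta_k)$ are therefore independent and identically distributed. Iterating $D=(\zeta+D')/\sqrt{1+\tau}$ expresses the initial state as $\sum_k\zeta_k\prod_{j\le k}(1+\tau_j)^{-1/2}$, and each later state as the same function of the shifted sequence. So this chain is ergodic.

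For $d=0$, $\log(1+\tau)$ is the exit time of an Ornstein–Uhlenbeck process from an interval, and has a density. By the Cameron–Martin formula, $\tau$ has a density for every $d$. Thus $D'$ has a density when $d\ne0$, while $D'=\pm a$ when $d=0$. An invariant law consequently has no mass at 0, and so is absolutely continuous. By ergodicity it is $N(0,1)$.

Keep $D$ standard normal. In its own filtration $X$ has drift $X(t)/(1+t)$. So $z=X(t)/\sqrt{1+t}$, as a function of $s=\log(1+t)$, is the diffusion started at 0 with generator

$$\mathcal Af=\tfrac12f''+\tfrac12zf'.$$

Extending $T$ evenly, we have $\mathcal AT=1$ and $\mathcal Az^2=1+z^2$. The conditional mean of $D^2$ at time $t$ is $(1+z^2)/(1+t)$. Dynkin's formula now gives

$$E\log(1+\tau)=T(a),\qquad E(D^2\tau)=E\int_0^{\log(1+\tau)}(1+z^2)\,ds=a^2.\tag*{[30]}$$

Return to the design. By Lemma 4, $\log n_N=O(N)$, so $\sum_{k<N}\Gamma_k=O(N)$. Since $\alpha_k\ge\min(1,a)$, relation 28 and (*i*) show that

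$$\limsup_N N^{-1}\#\{k<N:|D_k|>R\}=O(1/R).$$

Thus the empirical laws of the $D_k$ are tight.

By 25, 26, 27 and Donsker's theorem, along any subsequence on which $D_k\to d$, the conditional law of $(t_k,D_{k+1})$ given $\mathcal G_k$ tends to $Q_d$. Together with tightness and (*i*), this gives, for each bounded continuous $f$,

$$\frac1N\sum_{k<N}\Big\{f(D_k,t_k,D_{k+1})-\int f(D_k,t,d')\,Q_{D_k}(dt,dd')\Big\}\to0.\tag*{[31]}$$

Apply 31 to a countable determining class of functions of $d'$. Every limit of the empirical laws of the $D_k$ is then invariant, and hence is $N(0,1)$. Applying 31 again, the empirical law of $(D_k,t_k)$ tends to the law of $(D,\tau)$.

By the last part of Lemma 4, averages also converge for continuous functions bounded by a multiple of $\log(1+t)$. In particular $N^{-1}\log n_N\to T(a)$, which is the first part of 14.

For the second part, put

$$f_R(d,t)=\int_0^{\log(1+t)}\min(d^2e^s,R)\,ds.$$

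The averages of $f_R(D_k,t_k)$ tend to $Ef_R(D,\tau)$, which by 30 increases to $a^2$ as $R\to\infty$. Moreover

$$0\le\sum_{k<N}\{D_k^2t_k-f_R(D_k,t_k)\}\le\sum_{i\le n_N}(M_i^2/\sigma^2-R/i)^+.$$

By 23, 16 and the bound $\sqrt n|e_n|\le\gamma$, the right side divided by $\log n_N$ has upper limit at most $E(3Z^2+3\gamma^2/\sigma^2-R/2)^+$. This tends to 0 as $R\to\infty$. Hence $\sum_{i\le n_N}M_i^2\sim\sigma^2a^2N$. Since $M_i^2=(\beta^2+o(1))x_i^2$ and $C_n$ is monotone, 14 follows. ∎

*Proof of Theorem 3.* We use a verification argument of the kind familiar in impulse control. Rescale so that $\beta=\sigma=1$, and give $\theta$ the prior $N(0,1)$. By Fubini's theorem it suffices to prove 15 almost surely under the joint law.

Let $\mathcal H_n$ be generated by the first $n$ responses and any auxiliary randomization. Since $x_i-y_i=\theta-\epsilon_i$, the posterior mean of $\theta$ is $\mu_n=\sum_1^n(x_i-y_i)/(n+1)$. Its increment $\Delta_n=\mu_n-\mu_{n-1}$ is $N(0,1/(n(n+1)))$ and independent of $\mathcal H_{n-1}$. Put

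$$v_n=x_n-\mu_{n-1},\qquad H_N=\sum_1^Nv_n^2,\qquad P_n=\sum_1^nv_i.$$

Then

$$\sum_1^Nv_n(\theta-\mu_{n-1})=\sum_1^NP_n\Delta_n+P_N(\theta-\mu_N).$$

By (*iii*), the conditional variances of the first sum on the right total at most $4H_N$. The last term is $O((H_N\ell_N)^{1/2})$. So both are $o(H_N+\log N)$. Also $\sum_1^N(\theta-\mu_{n-1})^2\sim\log N$ by 16. Hence

$$C_N=(1+o(1))(\log N+H_N).\tag*{[32]}$$

Fix $a>0$, write $T(z)=\Phi(z^2)$, and put

$$\Lambda=1/\Phi'(a^2),\qquad\lambda=\Lambda T(a)-a^2,\qquad V(z)=\begin{cases}\Lambda T(z)-z^2,&|z|\le a,\\ \lambda,&|z|>a.\end{cases}$$

Because $\Phi$ is concave, $0\le V\le\lambda$. The derivative $V'$ is bounded and Lipschitz. The equation $\mathcal AT=1$ reads $(1+q)\Phi'(q)+2q\Phi''(q)=1$, so $1+a^2\ge\Lambda$. It follows that

$$\mathcal AV+1+z^2\ge\Lambda\qquad(z\ne\pm a).\tag*{[33]}$$

Let $z_n=\sqrt n\,v_n$ and $z_n'=\sqrt{n+1}\,(x_n-\mu_n)$. Given $\mathcal H_{n-1}$, the variable $z_n'$ is normal with mean $z_n\sqrt{1+1/n}$ and variance $1/n$. This is exactly the law, at time $\log(1+1/n)$, of the diffusion with generator $\mathcal A$ started at $z_n$. Applying Dynkin's formula to $V(z)+z^2$ and using 33, we obtain

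$$E\{V(z_n')\mid\mathcal H_{n-1}\}-V(z_n)+1/n+v_n^2\ge\Lambda\log(1+1/n).\tag*{[34]}$$

The conditional variance of $V(z_n')$ is $O(1/n)$. So by (*i*), removing the conditional expectations changes the sum of 34 over $n<N$ by $o(\log N)$.

If $x_{n+1}=x_n$ then $z_{n+1}=z_n'$, and in any case $V(z_n')\le V(z_{n+1})+\lambda$. Therefore

$$\sum_{n<N}\{V(z_n')-V(z_n)\}\le\lambda(K_N+1).$$

Summing 34 and using 32 gives

$$\liminf\,(C_N+\lambda K_N)/\log N\ge\Lambda=(a^2+\lambda)/T(a).$$

With probability 1 this holds for all rational $a>0$ at once. Since $\Lambda$ and $\lambda$ are continuous in $a$, implication 15 follows for every $a>0$ and every subsequence. The last assertion of the theorem holds because $a^2/T(a)>1$ and $1/T(a)$ takes all positive values. ∎

1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
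3. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
4. Wei, C. Z. (1987) *Ann. Statist.* **15**, 1115–1130.
5. Anderson, T. W. & Taylor, J. B. (1976) *Econometrica* **44**, 1289–1302.
6. Lai, T. L. & Robbins, H. (1982) *Adv. Appl. Math.* **3**, 50–73.
7. Liu, Z. (2026) arXiv:2609.11831.
8. Yu, Y., Banerjee, M. & Ritov, Y. (2025, revised 2026) arXiv:2508.17591.
9. Chen, B., Chao, X. & Wang, Y. (2020) *Oper. Res.* **68**, 1445–1456.
10. Åström, K. J. & Bernhardsson, B. M. (2002) *Proc. 41st IEEE Conf. Decision and Control*, 2011–2016.
11. Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application* (Academic, New York), Chaps. 2 and 3.
12. Lacey, M. T. & Philipp, W. (1990) *Statist. Probab. Lett.* **9**, 201–205.
13. Siegmund, D. (1985) *Sequential Analysis: Tests and Confidence Intervals* (Springer, New York).
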